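# Inverting the positional features of temporal graph networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The temporal graph network PINT relies on relative positional features, which count the temporal walks of each length between two nodes. These counts contain no timestamps. We ask whether the order of the events can still be read from them, and show that it almost always can. A simple decoder replays the history from the counts, guessing only when two events have the same walk count. On footprints without even cycles, the features determine every node's chronological list of partners. For $m$ random events on $n$ nodes, these lists hold $\Theta(m\log n)$ bits, and the features lose only $\Theta(m/n)$ of them, however long the stream is. Once $m$ exceeds a polynomial in $n$, the same holds for the features relative to a *single node*, and even for one injective, memoryless PINT layer on uniform streams. Finally, we show that the obvious sufficient dimension, one more than the temporal diameter, is necessary already on six nodes.

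## 1 Introduction

Temporal graph networks (TGNs) learn from sequences of timestamped interactions. Souza et al. [1] analyzed their expressive power and proposed PINT, which combines injective message passing with *relative positional features*. The feature $r_{i\to u}$ counts the occurrences of node $i$ at each level of the monotone temporal computation tree (TCT) of node $u$. Several other relative encodings also turn out to be functions of temporal walk matrices [2].

Existing theory measures TGNs by the inputs they can tell apart [1, 3, 4]. It does not say how much of the past these features retain. They are produced by a fixed linear update that never reads a clock, so one might expect them to be a coarse summary. Can the features be inverted? How much do they forget as the stream grows? What can be learned from the features of one query node? How many dimensions are needed?

Disjoint events commute under the update, so the most one can recover is the *causal order*: for each node, its partners in chronological order. Our starting point is that, barring ties, the two nodes that occur most often in a monotone TCT are each other's first partners. Undoing their interaction exposes the next one, and so on. The main work is to show that ties stay rare in streams of unbounded length, where the temporal graph is far from tree-like.

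| Setting | What the features lose | Result |
|---|---|---|
| Any distribution, any set of roots | at most $\log_2 6$ bits of the roots' past per tie, on average | Proposition 1 |
| Footprint without even cycles | nothing | Proposition 2 |
| Random stream, all roots | $\Theta(m/n)$ out of $\Theta(m\log n)$ bits | Proposition 3 |
| Long random stream, one root | $\Theta(m/n)$ bits | Proposition 3 |
| One dimension fewer than complete | possibly all power to separate two events | Proposition 4 |

*Table 1: Summary of the results.*

**Our contributions** are:

- an explicit decoder for positional features, with a guarantee for every stream;
- the exact order of the information they lose on random streams, uniformly in the length of the stream;
- a sharp worst-case bound on their dimension, which applies to PINT with arbitrary memory.

## 2 Preliminaries

**Streams.** Let $V$ be a set of $n$ nodes. A *stream* $w=(e_1,\dots,e_m)$ is a sequence of two-element subsets of $V$, called events. We write $ab$ for $\{a,b\}$. Any loopless temporal graph in which no node has two simultaneous events gives a stream, by listing its events chronologically. The *footprint* is the static graph of the pairs that occur. The *temporal diameter* $\Delta$ is the maximum length of a walk whose events strictly decrease in time.

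**Causal order.** The causal order $[w]$ is the class of $w$ under swaps of consecutive disjoint events. An event is *initial* if no earlier event shares a node with it, so that swaps can move it to the front. Two streams have the same causal order exactly when each node has the same list of partners in both. Indeed, if the lists agree, the first event of one stream is initial in the other, and we can remove it and use induction.

**Relative positional features.** Let $\mathbf 1_a$ and $\mathbf 1_e$ denote indicator vectors. For $e=ab$, put

$$B_e(z)=I+z(\mathbf 1_a\mathbf 1_b^\top+\mathbf 1_b\mathbf 1_a^\top),\qquad R_w(z)=B_{e_1}(z)\cdots B_{e_m}(z).$$

The shift matrix of [1] acts as multiplication by $z$. Its update rule therefore reads

$$(R_w)_{iu}=\sum_{k\ge0}r_{i\to u}[k]\,z^k .$$

Features of dimension $d$ correspond to $R_w \bmod z^d$. They are *complete* if $d>\Delta$. For a nonempty set $U\subseteq V$ of *roots*, $R^U_w$ consists of the columns indexed by $U$.

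**PINT.** To embed a node $u$, an $L$-layer PINT unfolds the temporal graph from $u$ to depth $L$, which gives the TCT of $u$. It annotates each node $i$ with its memory state and $r_{i\to u}$, and runs message passing. For an event between $u$ and $v$, it does this at both endpoints, using both $r_{i\to u}$ and $r_{i\to v}$. Isomorphic annotated TCTs yield equal embeddings, and injective layers separate non-isomorphic ones [1, Lemma 1 and Proposition 2].

We write $H$ for Shannon entropy in bits. All arithmetic is exact.

## 3 The information retained by positional features

In this section the features are complete. Appendix A contains all proofs.

### 3.1 Replaying a stream from its features

Let $S_e=B_e(1)$. This symmetric matrix replaces the two coordinates in $e$ by their sum.

**Definition 1 (Weights and ties).** The *weight* of the $k$-th event is

$$y_k=\big(\mathbf 1_{e_k}^\top S_{e_{k+1}}\cdots S_{e_m}\big)\big|_U\in\mathbb N^U .$$

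Its $u$-th coordinate counts the copies of that event in the monotone TCT of $u$. The event is *visible* if $y_k\ne0$, and $w_U$ is the substream of visible events. A *tie* is a pair of visible events of equal weight. We write $\mathrm{tie}_U(w)$ for the number of ties.

When $U=V$, every event is visible.

**Lemma 1.**

1. Swapping consecutive disjoint events, or deleting an invisible event, changes neither $R_w^U$ nor the weights of the remaining events.
2. If $j<k$ and $e_j\cap e_k\neq\emptyset$, then $y_j\ge y_k$ coordinatewise. If also $U=V$, then $y_j\ne y_k$.
3. If node $a$ occurs in $w$, row $a$ of $R^U_w(1)$ is the weight of the first event containing $a$.

**The decoder.** REPLAY takes a $V\times U$ polynomial matrix $F$. Call a node $a$ *active* if row $a$, or column $a$ when $a\in U$, has a nonconstant entry. While some node is active, REPLAY does the following:

1. Let $T$ be the set of active nodes whose row of $F(1)$ is lexicographically largest among active nodes.
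2. Output a uniformly random pair $e\subseteq T$.
3. Replace $F$ by $B_e^{-1}F$.

It aborts if $|T|<2$ or if an entry leaves $\mathbb N[z]$.

For example, the stream $(12,23,13)$ with root $1$ has $F=(1+z^3,\ z+z^2,\ z)^\top$. Then $F(1)=(2,2,1)^\top$, which reveals the first event.

**Proposition 1 (Inversion up to ties).** *On input $R_w^U$, REPLAY outputs a stream in $[w_U]$ in time polynomial in $n$ and $m$, with probability at least $6^{-\mathrm{tie}_U(w)}$. Consequently:*

1. *If $w$ has no ties, every stream $w'$ with $R^U_{w'}=R^U_w$ satisfies $[w'_U]=[w_U]$.*
2. *For every distribution on streams of length $m$,*
$$H\big([w_U]\mid R_w^U\big)\le(\log_26)\,\mathbb E\,\mathrm{tie}_U(w).$$

### 3.2 When is nothing lost?

**Proposition 2 (The role of even cycles).**

1. *If the footprint of $w$ has no even cycle, then $R_{w'}=R_w$ implies $[w']=[w]$.*
2. *The streams $(12,34,23,41)$ and $(23,41,12,34)$ have equal features and different causal orders.*
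3. *There is also such a pair of streams whose footprint has girth at least six.*

Thus some information can be lost, and 4-cycles are not the only cause.

### 3.3 Random streams

**Definition 2.** A distribution $\mu$ on pairs of nodes is *$\kappa$-regular* if, for every pair $e$ and every $Y\subseteq V$,

$$\mu(e)\le\frac{\kappa}{n^2},\qquad \mu\{e:|e\cap Y|=1\}\ge\frac{|Y|(n-|Y|)}{\kappa n^2}.$$

The uniform distribution is 4-regular. So is the uniform distribution on user–item pairs with $n/2$ users and $n/2$ items. The following is our main result.

**Proposition 3 (Rate of information loss).** *For every $\kappa$ there are $c,C,n_0>0$ with the following property. Let $m\ge n\ge n_0$, and let $w$ consist of $m$ independent events from a $\kappa$-regular distribution. Then $H([w])\ge m\log_2(2n/\kappa)$, whereas*

$$c\,\frac mn\ \le\ H\big([w]\mid R_w\big)\ \le\ C\,\frac mn .$$

*Moreover, for every node $u$,*

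$$c\,\frac mn\ \le\ H\big([w]\mid R^{\{u\}}_w\big)\ \le\ C\,\frac mn+n^C .$$

The features therefore retain a fraction $1-\Theta(1/(n\log n))$ of the causal order, with no upper limit on $m$. When $m\ge n^{C+1}$, the $n$ vectors of one root lose only a constant factor more than all $n^2$ vectors together.

The proof views the difference of two weights as a signed vector driven by the random matrices $S_e$. Such a vector can vanish by cancellation. We show that within polynomial time it either vanishes or takes a single strict sign forever, and that vanishing is unlikely.

The result carries over to the network, even under the $L_1$-normalization used in [1].

**Corollary 1 (One layer suffices).** *Let $\mu$ be uniform and $m\ge n\ge n_0$. Let $h_u$ be the embedding of $u$ given by one injective PINT layer with complete, $L_1$-normalized features, no memory and no timestamps. Then $H([w]\mid h_u)\le Cm/n+n^C$ for an absolute constant $C$.*

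For comparison, remove the positional features and give event $k$ the timestamp $k$. On an unattributed graph, one memoryless layer then sees only the times at which $u$ interacts. These carry $O(m\log n/n)$ bits. Positional features thus raise the retained fraction from $O(1/n)$ to nearly one.

## 4 The limits of truncated features

A walk from $u$ is determined by its set of events, so $r_{i\to u}[k]\le\binom mk$. Hence $R_w^U\bmod z^d$ carries at most $n|U|d^2\log_2(m+1)$ bits, and $d$ must grow with $m$ for Proposition 3 to hold.

This count leaves room for a dimension far below $\Delta$. For a static graph, the walk counts up to length $n$ determine all the others, by the Cayley–Hamilton theorem. For temporal graphs, not even the last coordinate can be dropped.

**Proposition 4 (The full dimension is necessary).** *Let $k\ge1$ and $L\ge1$.*

1. *There are two streams on six nodes, with $\Delta=3^k$, whose features coincide for every $d\le\Delta$ and differ for $d=\Delta+1$.*
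2. *There is a temporal graph on $6(L+1)$ nodes, with $\Delta=3^k+L$, and two synchronous query events that no $L$-layer PINT with $d\le\Delta$ distinguishes, whatever its memory. An $L$-layer PINT with $d=\Delta+1$ distinguishes them.*

The construction adapts the recursion of Grover's fixed-point quantum search [5] to sequences of perfect matchings.

## 5 Conclusion

Complete positional features are an almost lossless record of who met whom and in what order. On long random streams, this is already true of the features of one node. Nearly all of the forgetting in that regime comes from truncation and finite precision.

Our results concern exact features and make no claim about trained models with small $d$. Three questions remain open. Which footprints are lossless? What dimension do typical streams need? Can a consistent stream be found efficiently when there are many ties?

**Societal and broader impact.** Counts without timestamps may look safe to share. Proposition 3 shows that exact, high-dimensional counts for one user can reveal the order of interactions between other users.

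## A Proofs

### A.1 Further definitions and lemmata

**The sum process.** Fix a $\kappa$-regular $\mu$. Implied constants depend only on $\kappa$, and $n$ is large. The *sum process* from $x_0\in\mathbb R^V$ is $x_t=S_{f_t}x_{t-1}$, where the $f_t$ are independent with law $\mu$. Let $s_t$ be the size of the support of $x_t$.

A vector is *settled* if it is zero, strictly positive or strictly negative. Each of these three properties is preserved by every $S_e$. Let $\tau$ be the first time at which $x_t$ is settled.

**Lemma A1 (Spreading).** *Let $x_0\ge0$ be nonzero. For $1\le s<n$, the expected number of times $t\ge0$ with $s_t=s$ is at most $\kappa n^2/(s(n-s))$. Also,*
$$\Pr(s_t<n)\le n^2e^{-t/(2\kappa n)} .$$

*Proof.* The support never shrinks. It grows by one whenever the event has exactly one endpoint in it, which has probability at least $s(n-s)/(\kappa n^2)$. This gives the first claim.

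Let $\phi(s)=n/s-1$. Since $\phi(s)-\phi(s+1)\ge n/(2s^2)$, each step multiplies $\mathbb E\,\phi(s_t)$ by at most $1-1/(2\kappa n)$. For $s<n$ we have $1/n\le\phi(s)\le n$, so Markov's inequality gives the second claim. ∎

**Lemma A2 (Settling).** *There is an integer $A=A(\kappa)$ such that $\sum_{t\ge0}\sup_{x_0}\Pr(\tau>t)\le n^A$.*

*Proof.* We find $t_0,1/p_0\le n^{O(1)}$ such that $\Pr(\tau\le t_0)\ge p_0$ for every $x_0\ne0$. By the Markov property, the sum is then at most $t_0/p_0$.

**Step 1: Good blocks.** Put $\ell=\lceil8\kappa n\ln n\rceil$ and $K=n^{8\kappa^2+2}$. A *block* is a product of $\ell$ independent matrices $S_f$. Call it *good* if all its entries lie in $[1,K]$.

The entries are nonnegative integers. By Lemma A1 applied to each column, some entry is zero with probability at most $1/n$. A given node lies in an event with probability at most $\kappa/n$. Hence the expected sum of all entries is at most $n(1+\kappa/n)^\ell\le2K/n$. So a block is good with probability at least $1-3/n$.

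Let $g=\lceil K\ln(40Kn)\rceil$, and let $\Pi$ be a product of $2g$ independent blocks. By Markov's inequality, with probability at least $1/2$ the first block applied is good and at least $g$ blocks are good. Call such a $\Pi$ *typical*.

**Step 2: Ratios contract.** We use the ratio argument of push-sum [6]. Define the linear map $\rho(x)=(\Pi x)/(\Pi\mathbf 1_V)$, with entrywise division.

For $v>0$ and a block $Q$, the vector $(Qx)/(Qv)$ is the image of $x/v$ under the stochastic matrix with entries $Q_{ij}v_j/(Qv)_i$. So the minimum ratio cannot decrease, and the oscillation $\mathrm{osc}=\max-\min$ cannot increase. If $Q$ is good, these entries are at least $v_j/(K\|v\|_1)$. All rows then share mass $1/K$, and the oscillation shrinks by a factor $1-1/K$. For typical $\Pi$, every $x$ and every pair $e$, we get

$$\mathrm{osc}\,\rho(x)\le\frac{\mathrm{osc}\,x}{40Kn},\qquad \min\rho(\mathbf 1_e)\ge\frac2{Kn}. \tag{A1}$$

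The second bound already holds after the first block.

**Step 3: Repeating an event breaks the balance.** Rescale so that $x_0(a)=1=\|x_0\|_\infty$ for some node $a$. Call a pair *heavy* if its probability is at least $1/(2\kappa n^2)$. Definition 2 with $Y=\{a\}$ shows that at least $(n-1)/(2\kappa^2)\ge2$ pairs containing $a$ are heavy. Let $ab$ and $ab'$ be two of them.

If the coordinates of $x_0$ on one of these pairs sum to at least $1/3$, call that pair $e$ and put $x'=S_ex_0$. Otherwise $x_0(b),x_0(b')<-2/3$, and we put $e=ab'$ and $x'=S_eS_{ab}x_0$. In both cases $x'$ takes a common value $\lambda$ on $e$, with $1/3\le|\lambda|\le2$. Let $x''=S_ex'$. Then $x''-x'=\lambda\mathbf 1_e$, and both vectors have oscillation at most $8$.

Suppose that $\Pi$ is typical and that neither $\Pi x'$ nor $\Pi x''$ is settled. Each of $\rho(x')$ and $\rho(x'')$ then has $\min\le0\le\max$. By (A1), each has sup norm at most $1/(5Kn)$. But their difference $\lambda\rho(\mathbf 1_e)$ has sup norm at least $2/(3Kn)$, a contradiction.

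So one of the two fixed vectors $x',x''$ is settled by $\Pi$ with probability at least $1/4$. That vector is reached from $x_0$ by at most three heavy events. We may take $t_0=3+2g\ell$ and $p_0=\frac14(2\kappa n^2)^{-3}$. ∎

**Lemma A3 (Extinction).** *There is $\theta=O(n^{-1/2})$ such that, if $x_0$ has $s$ nonzero coordinates,*
$$\Pr(x_t=0\text{ for some }t)\le\theta^s+O(n^{-3}).$$

*Proof.* Put $s^*=2A+7$ and $\theta=\kappa\sqrt{2s^*/n}$. For large $n$ we have $\theta\le1/2$ and $s^*\le n/2$.

An event with exactly one endpoint in the support increases its size by one. An event inside the support decreases its size by zero or two. Other events do nothing. If $s_t=j\le s^*$, the conditional expected increment of $\theta^{s_t}$ is therefore at most

$$\theta^j\Big(-\frac{j}{2\kappa n}\cdot\frac12+\frac{\kappa j^2}{2n^2}\,\theta^{-2}\Big)=\frac{\theta^jj}{4\kappa n}\Big(\frac j{s^*}-1\Big)\le0 .$$

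If $s_t>s^*$, the increment is at most $\theta^{s^*-1}=O(n^{-A-3})$. Lemma A2 gives $\mathbb E\,\tau\le n^A$, so for every $t$,

$$\mathbb E\,\theta^{s_{t\wedge\tau}}\le\theta^s+O(n^{-3}).$$

The process can first vanish only at time $\tau$, and then $\theta^{s_\tau}=1$. Let $t\to\infty$. ∎

**Streams of matchings.** Let $\Gamma$ be a finite abelian group, and take nodes $a_i,b_i$ for $i\in\Gamma$. A letter $s\in\Gamma$ denotes the round of disjoint events $\{a_ib_{i+s}:i\in\Gamma\}$. A word $W=s_1\cdots s_M$ then denotes a stream.

**Lemma A4.** *For each character $\chi$ of $\Gamma$, the matrix $R_W$ preserves the plane with basis $\sum_i\chi(i)\mathbf 1_{a_i}$, $\sum_i\chi(i)\mathbf 1_{b_i}$, and acts on it as*

$$N_\chi(W)=\prod_{t=1}^M\begin{pmatrix}1&z\chi(s_t)\\ z\chi(s_t)^{-1}&1\end{pmatrix}.$$

*These planes span $\mathbb C^V$.*

*Proof.* The matrix of round $s$ is $I+zJ_s$, where $J_s$ exchanges $\mathbf 1_{a_i}$ and $\mathbf 1_{b_{i+s}}$. Apply it to the two basis vectors. The last claim holds because the characters form a basis of $\mathbb C^\Gamma$. ∎

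### A.2 Proof of Lemma 1

Let $F_k$ consist of the $U$-columns of $B_{e_k}\cdots B_{e_m}$. Passing from $F_{k+1}(1)$ to $F_k(1)$ replaces the two rows in $e_k$ by their sum $y_k$, and leaves the other rows unchanged. This proves (3).

All rows are nonnegative, so they can only grow as $k$ decreases. If $U=V$, all rows are nonzero, so both rows in $e_k$ grow strictly. This proves (2).

For disjoint $e,f$ we have $B_eB_f=B_fB_e$ and $\mathbf 1_e^\top S_f=\mathbf 1_e^\top$, which handles swaps. If $y_k=0$, the two rows of $F_{k+1}$ in $e_k$ vanish at $z=1$. Their coefficients are nonnegative, so they vanish identically. Thus $F_k=F_{k+1}$, which handles deletions. ∎

### A.3 Proof of Proposition 1: Inversion up to ties

By Lemma 1(1), we may assume $w=w_U$. The active nodes are then exactly the nodes that occur in $w$:

- a node that does not occur keeps its row and column from the identity matrix;
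- a root that occurs has a term of degree one in its column;
- any other node that occurs has a nonzero row with zero constant term.

We prove the probability bound by induction on the length of $w$.

[*Base case*] If $w$ is empty, no node is active and REPLAY outputs the empty stream.

[*Induction step*] Let $y^*$ be the lexicographically largest weight, attained by $q$ events. By Lemma 1(2) and (3), $T$ is the set of endpoints of these events, so $2\le|T|\le2q$. By Lemma 1(2), the earliest of these events is initial. REPLAY selects it with probability at least

$$\binom{2q}2^{-1}\ge6^{-(q-1)} .$$

Move this event to the front. The updated $F$ is the feature matrix of the remaining stream. That stream has the same weights as before and exactly $q-1$ fewer ties, so the induction hypothesis applies.

This run has at most $m$ iterations, on polynomials with degree at most $m$ and coefficients at most $2^m$. It therefore takes polynomial time.

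For (1), the same input produces $[w_U]$ with probability one and $[w'_U]$ with positive probability, so they are equal.

For (2), let $\pi(X\mid F)$ be the probability that REPLAY outputs a stream with causal order $X$ on input $F$. Since $\sum_X\pi(X\mid F)\le1$, Gibbs' inequality gives

$$H\big([w_U]\mid R_w^U\big)\le\mathbb E\big[-\log_2\pi([w_U]\mid R^U_w)\big]\le(\log_26)\,\mathbb E\,\mathrm{tie}_U(w).\qquad∎$$

### A.4 Proof of Proposition 2: The role of even cycles

**Statement 1.** The coefficient of $z$ in $R_w$ counts the occurrences of each pair. So $w$ and $w'$ have the same footprint and the same length. We use induction on this length, the empty case being trivial.

Take $U=V$, and let $T$ be the set computed by REPLAY. By Lemma 1, the events of largest weight in $w$ are initial and pairwise disjoint, and they cover exactly $T$. The same holds for $w'$. We obtain two perfect matchings of $T$ in the footprint. If they differed, their symmetric difference would contain an even cycle. So $w$ and $w'$ share an initial event $e$. Cancel $B_e$ and apply the induction hypothesis.

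**Statement 2.** The permutations $(12)(34)$ and $(23)(41)$ commute, so the features agree. Node $1$ has different first partners in the two streams.

**Statement 3.** Let $\Gamma=\mathbb Z_4^r$, and let $D$ consist of $10r$ independent uniform elements. For large $r$, the following hold with positive probability:

(a) the elements are distinct, and so are all differences of ordered pairs of distinct elements;

(b) every non-real character takes all four values $\pm1,\pm\mathrm i$ on $D$.

Indeed, each of the $O(r^4)$ possible violations of (a) is a linear equation with some coefficient $\pm1$ or $\pm2$, so it has probability at most $2^{-r}$. Property (b) fails with probability at most $4^{r+1}(3/4)^{10r}$, which tends to zero.

A 4-cycle formed by edges $a_ib_{i+s}$ with $s\in D$ would give $s_1-s_2=s_4-s_3$ with $s_1\ne s_2$ and $s_1\neq s_4$. This contradicts (a). These edges therefore form a bipartite graph of girth at least six.

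Choose distinct $s,s'\in D$, and start from the words $W=ss'$ and $W'=s's$. For every real character we have $N_\chi(W)=N_\chi(W')$, since all factors commute.

Now treat the non-real characters $\chi$ one at a time. By (b), each letter $j\in D$ has a partner $\bar\jmath\in D$ with $\chi(\bar\jmath)=-\chi(j)$. Their two matrices multiply to $(1-z^2)I$ in either order. Let $G$ be the reversal of $W$ with each letter replaced by its partner. Then $N_\chi(WG)$ and $N_\chi(GW)$ are the same scalar matrix. Replace

$$(W,W')\ \longleftarrow\ (WGW',\ W'GW).$$

The new words agree under $N_\chi$, and they still agree under every character treated earlier.

At the end, $R_W=R_{W'}$ by Lemma A4. The first letters are still $s$ and $s'$, so $a_0$ has different first partners. ∎

### A.5 Proof of Proposition 3: Rate of information loss

**Statement 1: Total entropy.** We have $H(w)\ge m\log_2(n^2/\kappa)$. Initial events are pairwise disjoint, so a stream with a given causal order has at most $n/2$ choices at each position. Hence $H([w])\ge m\log_2(2n/\kappa)$.

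**Statement 2: Upper bound for all roots.** For $j<k$, define

$$p_{jk}=S_{e_{k-1}}\cdots S_{e_{j+1}}\mathbf 1_{e_j},\qquad x_{jk}=S_{e_k}p_{jk}-\mathbf 1_{e_k},\qquad \xi_{jk}=S_{e_m}\cdots S_{e_{k+1}}x_{jk}.$$

The matrices $S_e$ are symmetric, so $y_j-y_k=\xi_{jk}^\top|_U$. Given the first $k$ events, $\xi_{jk}$ is the state after $m-k$ steps of a sum process started at $x_{jk}$.

The vector $p_{jk}$ has nonnegative integer entries, and its support has some size $s\ge2$. If $e_k$ meets this support, then $x_{jk}$ is nonnegative and its entries sum to at least one, so $\xi_{jk}\ne0$. Otherwise $s\le n-2$, and $x_{jk}$ has exactly $s+2$ nonzero coordinates.

For fixed $j$, the vectors $p_{jk}$ with $k>j$ themselves form a sum process. By Lemma A1, it spends expected time at most $\kappa n$ at each support size $2\le s\le n-2$. Lemma A3 now gives

$$\sum_{k>j}\Pr(\xi_{jk}=0)\le\kappa n\sum_{s=2}^{n-2}\big(\theta^{s+2}+O(n^{-3})\big)=O(1/n). \tag{A2}$$

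Thus $\mathbb E\,\mathrm{tie}_V(w)=O(m/n)$, and Proposition 1 gives the bound.

**Statement 3: Upper bound for one root.** Let $U=\{u\}$. If $j<k$ form a tie, then $\xi_{jk}$ has a zero coordinate. It is therefore zero or unsettled. By (A2), the first case contributes $O(m/n)$ pairs in expectation.

If $p_{jk}$ has full support, then $x_{jk}$ is strictly positive, hence settled. By Lemmas A1 and A2, the expected number of pairs in the second case is at most

$$\sum_{j<k}n^2e^{-(k-j-1)/(2\kappa n)}\sup_{x_0}\Pr(\tau>m-k)=O(n^{A+3}).$$

Proposition 1 gives $H([w_U]\mid R_w^U)=O(m/n+n^{A+3})$.

It remains to describe the substream $w^\circ$ of invisible events. By Lemma A1, event $k$ is invisible with probability at most $n^2e^{-(m-k)/(2\kappa n)}$. So $\mathbb E|w^\circ|=O(n^3)$. By Lemma 1(2), an invisible event is disjoint from every later visible event, and hence $[w]=[w_Uw^\circ]$. The length of $w^\circ$ is determined by $[w_U]$. It follows that $H([w]\mid[w_U])=O(n^3\log n)$. Adding the two bounds proves the statement.

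**Statement 4: Lower bounds.** Since $R_w$ determines $R_w^{\{u\}}$, it suffices to treat all roots.

Take $\lfloor m/n\rfloor$ disjoint intervals of $n$ consecutive positions. A *square* of an interval is a four-node set $Y$ with two properties:

- exactly four events of the interval meet $Y$;
- the first two form a perfect matching of $Y$, and the last two form a different one.

A square is a connected component of the footprint of its interval, so distinct squares occupy disjoint sets of positions.

To *flip* a square, exchange its first event with its third and its second with its fourth. This preserves the probability of $w$ and its set of squares. It also preserves $R_w$, by Proposition 2(2), because the other events of the interval avoid $Y$. Within the interval, the flip reverses the two partners of each node of $Y$ and affects no other node.

A stream with $q$ squares therefore has an orbit of $2^q$ equally likely streams, with equal features and distinct causal orders. Consequently

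$$H([w]\mid R_w)\ge H([w]\mid\text{orbit of }w)=\mathbb E\,q .$$

Let $\mathsf M$ be the symmetric matrix with entries $\mu(ab)$ and zero diagonal. Its entries sum to $2$, so its largest eigenvalue is at least $2/n$, and $\operatorname{tr}\mathsf M^4\ge16/n^4$. Closed 4-walks with a repeated node contribute at most $2\kappa^4/n^5$ to this trace.

The other closed walks $(a,b,a',b')$ correspond bijectively to the possible event sequences $(ab,a'b',ba',b'a)$ of a square. An event meets a given four-node set with probability at most $4\kappa/n$. So the expected number of squares per interval is at least

$$\binom n4\Big(\frac{16}{n^4}-\frac{2\kappa^4}{n^5}\Big)\Big(1-\frac{4\kappa}n\Big)^n\ \longrightarrow\ \frac23e^{-4\kappa}\qquad(n\to\infty).$$

Hence $\mathbb E\,q=\Omega(m/n)$. ∎

### A.6 Proof of Corollary 1: One layer suffices

By injectivity, $h_u$ determines the normalized $r_{u\to u}$ and the set of normalized features of the partners of $u$. We recover $r_{u\to u}$ from $r_{u\to u}[0]=1$.

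Suppose that every other node has met $u$. For each $i\ne u$, specify which normalized vector belongs to $i$, together with the integer $r_{i\to u}[1]\in\{1,\dots,m\}$. This determines $R_w^{\{u\}}$ and costs at most $n\log_2(nm)$ bits.

Put $N=\binom n2$. The supposition fails with probability at most $ne^{-m/N}$, and then we specify all of $w$ with $m\log_2N$ bits. Since $me^{-m/N}\le N$,

$$H\big(R_w^{\{u\}}\mid h_u\big)\le1+n\log_2(nm)+nN\log_2N .$$

Finally, $n\log_2m\le2n\sqrt m\le m/n+n^3$. Combine these bounds with Proposition 3. ∎

### A.7 Proof of Proposition 4: The full dimension is necessary

Take $\Gamma=\mathbb Z_3$. For a word $W$, let $W^{\rm rev}$ be its reversal, and let $W+s$ result from adding $s$ to every letter. Define

$$W_0=0,\qquad W_{k+1}=W_k\,(W_k^{\rm rev}+1)\,(W_k+2).$$

This follows the recursion of [5], with reversal taking the place of inversion. The word $W_k$ has length $M=3^k$.

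Let $\chi(s)=\omega^s$, where $\omega$ is either primitive cube root of unity. We claim that $z^{M}$ divides both off-diagonal entries of $N_\chi(W_k)$.

[*Base case*] For $k=0$, both entries equal $z$.

[*Induction step*] Write $N_\chi(W_k)=\left(\begin{smallmatrix}\alpha&\beta\\ \gamma&\delta\end{smallmatrix}\right)$. Exchanging the two diagonal entries reverses matrix products and fixes each factor in Lemma A4. It therefore implements reversal of the word. Adding $s$ to all letters conjugates the product by $\mathrm{diag}(\omega^s,1)$. Hence

$$N_\chi(W_{k+1})=\begin{pmatrix}\alpha&\beta\\ \gamma&\delta\end{pmatrix}\begin{pmatrix}\delta&\omega\beta\\ \omega^2\gamma&\alpha\end{pmatrix}\begin{pmatrix}\alpha&\omega^2\beta\\ \omega\gamma&\delta\end{pmatrix}=\begin{pmatrix}*&\omega\beta^2\gamma\\ \omega^2\beta\gamma^2&*\end{pmatrix},$$

where we used $1+\omega+\omega^2=0$. This proves the claim.

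Write $W_k=s_1\cdots s_M$ and $j^*=s_1-s_2+\dots+s_M$. A temporal walk uses at most one event per round, and each node starts exactly one walk of length $M$. Since $M$ is odd, the walk from $a_0$ ends at $b_{j^*}$, and the walk from $b_j$ ends at $a_{j-j^*}$.

**Statement 1.** Compare $W_k$ with $W_k+1$. Both have temporal diameter $M$. Their matrices agree for the trivial character. For the other two characters, the diagonal entries agree and the off-diagonal entries vanish modulo $z^M$. By Lemma A4, the features agree modulo $z^M$. Adding $1$ to every letter changes $j^*$ by $1$, so the coefficients of $z^M$ differ.

**Statement 2.** Let $R=R_{W_k}$. The off-diagonal entries of $N_\chi(W_k)$ are $\sum_j\omega^jR_{a_0b_j}$ and $\sum_j\omega^jR_{b_0a_j}$. Integers satisfy $\nu_0+\nu_1\omega+\nu_2\omega^2=0$ only if they are all equal. Also, $R_{b_ja_0}=R_{b_0a_{-j}}$ by translation. The claim therefore gives:

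$$R_{a_0b_j}\bmod z^M\ \text{ and }\ R_{b_ja_0}\bmod z^M\ \text{ do not depend on } j. \tag{A3}$$

Place the rounds of $W_k$ at times $1,\dots,M$. Attach to each of the six nodes $v$ a path $v=v^0,v^1,\dots,v^L$, with the event $v^{l-1}v^l$ at time $M+l$. Let all node and edge features be constant. This graph has $6(L+1)$ nodes and $\Delta=M+L$. For $j\in\mathbb Z_3$, consider the query between $a_0^L$ and $b_j^L$ at time $\Delta+1$.

The depth-$L$ TCT of each endpoint contains only nodes of its own path. Translating the indices is an automorphism of the temporal graph. So the two trees, their memory states, and the features relative to each tree's own root do not depend on $j$.

A temporal walk from one path cannot use an event of another path. The features relative to the opposite endpoint therefore vanish, except at $a_0$ and $b_j$. There they equal $z^LR_{a_0b_j}$ and $z^LR_{b_ja_0}$. By (A3), for $d\le\Delta$ the three queries have isomorphic annotated TCTs and receive the same embedding.

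For $d=\Delta+1$, some annotation has a nonzero last coordinate exactly when $j=j^*$. Injective layers and an injective readout then distinguish the queries $j^*$ and $j^*+1$. ∎

## B Additional related works

**Matrix products for temporal graphs.** Counting temporal walks by ordered matrix products predates PINT [7, 8]. Over the Boolean semiring, the matrices $S_e$ generate the gossip monoid [9], whose elements hold at most $n^2$ bits. Causal orders are elements of a partially commutative monoid [10], and Proposition 2(1) gives a faithful representation of that monoid when the footprint has no even cycle. Removing one factor at a time is a classical idea, found in the subtractive Euclidean algorithm and in layer peeling [11]. To our knowledge, neither the inversion of $R_w$ nor its rate of information loss has been studied before.

**Inversion and truncation of encodings.** Chanpuriya et al. [12] invert static random-walk embeddings. Flora et al. [13] study truncated static encodings, and exhibit graphs that walk counts up to length $\Omega(n)$ cannot separate. In Proposition 4, by contrast, the required dimension is unbounded on a fixed number of nodes.

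**Complete descriptions of temporal graphs.** Temporal event graphs [14] keep one vertex per event. The isomorphism theorem of Madathil et al. [15] uses homomorphism counts from general temporal patterns. Proposition 3 uses only walks from one node, grouped by length and endpoint.
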